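# Least Unions of Anchored Tree Patterns Are Computable for Test-Free Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree pattern is *h-anchored* if each of its variables has an occurrence at depth at most $h$. A logic program is *test-free* if the arguments in the body of each clause are distinct variables. We give an algorithm that receives a test-free program over a finite alphabet, a predicate and a number $h$, and returns the least finite union of $h$-anchored pattern languages containing the relation defined by the predicate. Neither the number nor the size of the patterns is bounded in advance. The case $h=0$ yields the strongest disjunctive Herbrand invariant of any flow graph with assignments, inputs and nondeterministic branching. We prove termination but no complexity bound. If disequality tests are allowed, the least union is not computable.

## 1 Introduction

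To generalize a set of trees is to describe it by patterns. Plotkin's least generalization [15] gives the best description of a finite sample by one pattern. Arimura, Shinohara and Otsuki showed how to find a minimal description by two patterns [1], and later by any fixed number of patterns [2], over sufficiently large alphabets. Their motivating sample is drawn from the logic program for appending lists. Here we generalize the whole infinite relation defined by a program, and let the algorithm discover how many patterns are needed.

For example, consider the program

$$q(a,a,a)\leftarrow,\qquad q(f(x),y,f(x))\leftarrow q(x,y,z),\qquad q(x,f(y),f(y))\leftarrow q(x,y,z).$$

The least generalization of its consequences is the uninformative $q(x,y,z)$. The pair

$$\{q(x,y,x),\ q(x,y,y)\}$$

expresses the invariant $z=x\lor z=y$, which implies every disjunction of equations that holds for all consequences.

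The patterns must be restricted in some way. Over a finite alphabet the complement of one tuple is a finite union of pattern languages. Hence a set has a least unrestricted union only if it is such a union already. We require each variable to occur *once* at depth at most $h$. Its other occurrences, and the size of the pattern, are arbitrary. Every pattern meets this condition for some $h$, and the two patterns for appending lists in [1] meet it for $h=1$. For each $h$ a least union exists. We show that it is computable for test-free programs.

For $h=0$ this is a basic problem of program analysis. Equations between expressions with uninterpreted operators are called *Herbrand equalities*. The strongest valid conjunction of them is computable for flow graphs without tests [11, 17]. Müller-Olm, Rüthing and Seidl [14] proved that a *given* positive Boolean combination can be checked, even in the presence of disequality tests. Checking candidates will eventually turn up the strongest invariant, but does not tell us when that has happened. For numerical programs with affine assignments, the corresponding problem was solved by Hrushovski, Ouaknine, Pouly and Worrell [10]; see also Bell and Smertnig [3] for unions of linear spaces. To our knowledge, no algorithm was known for trees.

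We interpret functors as affine maps with matrix coefficients, an idea used by Gulwani and Necula [9], and apply the algorithm of [10]. Such an interpretation may identify different trees, so its algebraic invariant is used only to group examples. If two examples lie in one irreducible component, and the interpretation is faithful on trees of their size, then it is safe to generalize them.

The main difficulty is termination. More faithful interpretations use larger matrices, and might split the examples into ever more components. We construct increasingly faithful interpretations for which the number of components stays bounded, independently of the dimension. This settles programs with at most one body atom per clause. A second argument, based on the Littlewood–Offord inequality, extends the result to any number of body atoms.

## 2 Preliminaries

### 2.1 Tree Pattern Languages

Let $\Sigma$ be a finite ranked alphabet and $T$ the set of ground trees over it. We assume that $\Sigma$ has a constant $a$ and a functor $f$ of positive arity, since otherwise everything is finite. Write $g(z)=f(z,a,\ldots,a)$, and let $|t|$ be the number of nodes of $t$.

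A *pattern* is a tuple $p$ of $n$ trees with variables. Its language $L(p)\subseteq T^n$ is the set of its ground instances. The roots of the $n$ trees have depth $0$.

**Definition 1.** A pattern is *$h$-anchored* if each of its variables has an occurrence at depth at most $h$. A *cell* is the language of a $0$-anchored pattern. A *closed set* is a finite, possibly empty, union of cells.

Thus a cell is given by a set $I$ of free coordinates and *solved equations* $x_k=t_k$ for $k\notin I$, where $t_k$ contains only variables $x_i$ with $i\in I$. By unification, the cells are exactly the nonempty solution sets of finite systems of equations in $x_1,\ldots,x_n$. Closed sets are therefore the sets defined by positive Boolean combinations of equations.

### 2.2 Test-Free Programs

**Definition 2.** A *test-free program* is a finite set of clauses

$$q(t_1,\ldots,t_n)\leftarrow q_1(\bar y_1),\ldots,q_b(\bar y_b)\qquad(b\ge0),$$

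in each of which the entries of $\bar y_1,\ldots,\bar y_b$ are pairwise distinct variables. Head variables that do not occur in the body are *inputs*, and range over $T$. The program is *linear* if $b\le1$ in every clause. We write $L(q)$ for the relation of $q$ in the least Herbrand model.

These are the cs-programs of Limet and Salzer [13]. Heads may copy and discard variables. Except in Section 3.3, all programs are test-free.

**Example 1.** A flow graph with assignments, inputs and nondeterministic branching is a linear program with one predicate per location. An edge labelled $x_i:=t$ becomes the clause
$$q'(x_1,\ldots,t,\ldots,x_n)\leftarrow q(x_1,\ldots,x_n).$$
Then $L(q)$ is the set of reachable states at $q$. Its least closed superset is the *strongest disjunctive Herbrand invariant* at $q$.

A family of relations $(Y_q)$ is *inductive* if it is closed under all clauses. In that case $L(q)\subseteq Y_q$ for every $q$.

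### 2.3 Trees as Polynomials

Let $\Lambda$ be the ring of integer polynomials in noncommuting indeterminates $X_{e,i}$, where $e\in\Sigma$ and $0\le i\le \mathrm{arity}(e)$. Put

$$[e(t_1,\ldots,t_r)]=X_{e,0}+\sum_{i=1}^r X_{e,i}[t_i].$$

The map $t\mapsto[t]$ is injective on $T$: the term of degree one gives the root, and the other monomials, grouped by their first letter, give the subtrees. For a tree $t$ with variables and a ground tuple $v$,

$$[t(v)]=c_0+\sum_i c_i[v_i],\qquad |t(v)|=d_0+\sum_i d_i|v_i|, \tag{1}$$

where $c_i\in\Lambda$ and $d_i\in\mathbb Z$ depend only on $t$.

A *representation* $\rho$ of dimension $m$ assigns an integer $m\times m$ matrix to each indeterminate. It extends to $\Lambda$, and blockwise to matrices over $\Lambda$.

We use the following known results.

**Proposition 1.**

1. ([10]) Given a finite graph with edges labelled by rational affine maps, an initial vertex and a rational initial vector, one can compute the Zariski closure of the set of vectors reachable at each vertex.
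2. (Amitsur; see [16, Section 3.2]) Generic $m\times m$ matrices, whose entries are independent commuting indeterminates over $\mathbb Q$, lie in a common division subring of the ring of matrices over the field of rational functions.
3. (See [5]) $\Lambda$ embeds in a division ring.
4. (Erdős [7]) If $\delta_1,\ldots,\delta_s$ are nonzero reals, a uniformly random subset of the indices has any prescribed sum with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le s^{-1/2}$.

Statement 4 also holds for nonzero vectors over $\mathbb Q$: apply a linear functional that vanishes on none of them.

## 3 Least Unions of Tree Pattern Languages

This section describes the algorithm. Two finiteness properties needed for its termination are proved in Sections 4 and 5.

### 3.1 Compactness and Closure

The compactness theorem of [1] needs more functors than patterns. For cells no such condition is needed. The next lemma collects known facts [12, 14].

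**Lemma 2.**

1. Let $G\subseteq T$ be infinite. Finitely many equations in $y_1,\ldots,y_d$, each with distinct sides, are all false at some tuple in $G^d$.
2. A cell contained in a finite union of cells is contained in one of them.
3. A strict chain of cells in $T^n$ has at most $n+1$ members.
4. A tuple lies in only finitely many cells, and they can be listed.

*Proof.* (1) By unification, each equation is unsolvable or implies an equation $y_k=t$ with $y_k$ not in $t$. Choose values for $y_1,\ldots,y_d$ whose sizes increase fast enough. If $t$ contains a variable later than $y_k$, its value is larger than that of $y_k$. Otherwise it is smaller.

(2) Suppose no cell of the union contains $C$. Each then has an equation whose sides remain distinct after substitution of the solved equations of $C$. Apply (1) to these equations.

(3) A proper subcell is obtained by imposing a nontrivial system on the free coordinates. Solving it leaves fewer free coordinates.

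(4) If $v$ satisfies $x_k=t_k$, then $|t_k|\le|v_k|$. □

An intersection of two cells is a cell or is empty. By (3) and König's lemma, descending chains of closed sets are finite. So every $X\subseteq T^n$ has a least closed superset $\operatorname{cl}X$. Its finitely many maximal cells are its *components*. By (1), every infinite subset of $T$ has closure $T$. By (4), we can compute the least cell $v\sqcup v'$ containing two given tuples.

It is decidable whether a family of closed sets is inductive. For each clause and each choice of cells for its body atoms, substitute their patterns, with disjoint variables, in the head. By (1), all instances of the result lie in $Y_q$ if and only if it satisfies identically the equations of some cell of $Y_q$.

**Lemma 3.**

1. If $C$ is a component of $\operatorname{cl}X$, then $X\cap C$ is not covered by finitely many cells that do not contain $C$.
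2. For a tuple $t(\bar y_1,\ldots,\bar y_b)$ of trees in disjoint blocks of variables,
$$t(\operatorname{cl}X_1\times\cdots\times\operatorname{cl}X_b)\subseteq\operatorname{cl}\,t(X_1\times\cdots\times X_b).$$

*Proof.* (1) Otherwise these cells and the other components would cover $X$, and hence $C$, contrary to Lemma 2(2).

(2) When all blocks but one have ground values, the preimage of a closed set under $t$ is closed. Replace the sets $X_i$ by their closures one at a time. □

**Lemma 4.**

1. The least finite union of $h$-anchored pattern languages containing $L(q)$ exists. Computing it reduces to computing closures of the relations of another program.
2. Inputs can be eliminated effectively, preserving linearity and the closures $\operatorname{cl}L(q)$ of the original predicates.

*Proof.* (1) The *top* of a tuple is the pattern obtained by replacing its subtrees at depth $h$ by distinct variables $x_1,x_2,\ldots$. There are finitely many tops. For each top $\tau$, introduce a predicate $q_\tau$ that is to define $\{u:\tau(u)\in L(q)\}$.

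In each clause, choose tops for the body atoms and inputs in all possible ways, and substitute them in the head with disjoint variables. All variables now have depth at least $h$, so the head has the form $q(\tau(t'))$ for a unique top $\tau$. Take $q_\tau(t')$ as the new head, and index the body predicates by their tops. Induction on derivations shows that this test-free program defines the intended relations.

The set $U=\bigcup_\tau\tau(\operatorname{cl}L(q_\tau))$ contains $L(q)$ and is a finite union of $h$-anchored pattern languages.

Now let $p$ be $h$-anchored, and choose for each variable $y$ of $p$ an occurrence at depth at most $h$. If one of these positions is absent from $\tau$, no $\tau(u)$ lies in $L(p)$. Otherwise let $s_y$ be the subtree of $\tau$ at the position chosen for $y$. Then $\tau(u)\in L(p)$ if and only if $u$ satisfies $\tau=p[y:=s_y]$. So the preimage under $\tau$ of any competing union is closed and contains $L(q_\tau)$. That union therefore contains $U$.

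(2) Replace a clause $q(t)\leftarrow B$, with body variables $\bar y$ and inputs $\bar z$, by the clauses

$$r(\bar y,a,\ldots,a)\leftarrow B,\qquad r(\bar y,z_1,\ldots,g(z_i),\ldots)\leftarrow r(\bar y,\bar z),\qquad q(t)\leftarrow r(\bar y,\bar z),$$

where $r$ is new and $i$ ranges over the inputs. This restricts each input to an infinite subset of $T$. The new relations are contained in the old ones. By Lemma 3(2), their closures are inductive for the old program. □

### 3.2 Finding the Least Union

First consider a linear program without inputs. For a representation $\rho$ and $v\in T^n$, put

$$\Theta_\rho(v)=(\rho[v_1],\ldots,\rho[v_n],|v_1|,\ldots,|v_n|).$$

Let $V_\rho(q)$ be the Zariski closure of $\Theta_\rho(L(q))$ over $\mathbb C$. By (1), the clauses act on these vectors by integer affine maps. So $V_\rho(q)$ is computable by Proposition 1(1), and its irreducible components can then be computed by standard methods.

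**Definition 3.** Tuples $v,v'\in L(q)$, possibly equal, are *linked by* $\rho$ if

- $\Theta_\rho(v)$ and $\Theta_\rho(v')$ lie in a common irreducible component of $V_\rho(q)$, and
- $t\mapsto\rho[t]$ is injective on the trees no larger than the largest entry of $v$ and $v'$.

This condition is decidable.

**Lemma 5.** If $v$ and $v'$ are linked by $\rho$, then $v\sqcup v'\subseteq\operatorname{cl}L(q)$.

*Proof.* Let $C_1,\ldots,C_l$ be the components of $\operatorname{cl}L(q)$. By (1), each solved equation $x_k=t_k$ of $C_i$ gives an affine equation on the matrices and one on the sizes. Let $H_i$ be the affine space defined by all these equations for $C_i$.

We have $V_\rho(q)\subseteq H_1\cup\cdots\cup H_l$, so each irreducible component lies in one $H_i$. Hence some $H_i$ contains both $\Theta_\rho(v)$ and $\Theta_\rho(v')$. For every solved equation of $C_i$ this gives

$$|v_k|=|t_k(v)|,\qquad \rho[v_k]=\rho[t_k(v)].$$

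The first equality puts $t_k(v)$ in the range where $\rho$ is injective. The second then gives $v_k=t_k(v)$. Thus $v\in C_i$, and likewise $v'\in C_i$. □

The following proposition, proved in Section 4, supplies enough linked pairs.

**Proposition 6.** For every linear program without inputs there are a number $K$ and representations $\rho_1,\rho_2,\ldots$ such that

1. on each finite set of trees, $t\mapsto\rho_j[t]$ is injective for all large $j$;
2. for all large $j$, every $V_{\rho_j}(q)$ has at most $K$ irreducible components.

The algorithm does not need to know $K$.

**Algorithm 1.**

```
input:  a linear test-free program;
output: cl L(q) for every predicate q;
begin
  eliminate inputs by Lemma 4;
  Y_q := ∅ for every q;
  while (Y_q) is not inductive do begin
    take the next (q, v, v', ρ) in an enumeration of all
      quadruples with v, v' ∈ L(q) and ρ a representation;
    if v and v' are linked by ρ then Y_q := Y_q ∪ (v ⊔ v');
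  end;
  output (Y_q);
end.
```

**Lemma 7.** Algorithm 1 terminates and is correct.

*Proof.* By Lemma 5, $Y_q\subseteq\operatorname{cl}L(q)$ at all times. When the family is inductive, the reverse inclusion also holds.

Let $C$ be a component of $\operatorname{cl}L(q)$. Choose $v^0,\ldots,v^K\in L(q)\cap C$ in turn, each outside every cell that contains an earlier one but does not contain $C$. This is possible by Lemmas 2(4) and 3(1). Then $v^i\sqcup v^{i'}=C$ whenever $i\ne i'$.

By Proposition 6 and the pigeonhole principle, two of these tuples are linked by some $\rho_j$. So if the algorithm runs long enough, it adds every component. The family of closures is inductive by Lemma 3(2), and the algorithm stops. □

For general programs we organize derivations by their branching, as in the Newton iteration of Esparza, Kiefer and Luttenberger [8].

**Definition 4.** The empty tree has *order* $0$. A rooted tree has order at most $k+1$ if deleting some path that starts at its root leaves only trees of order at most $k$. Let $L_k(q)$ be the set of tuples with a derivation tree of order at most $k$.

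The next proposition is proved in Section 5.

**Proposition 8.** For every program without inputs there is a $k$ such that $\operatorname{cl}L_k(q)=\operatorname{cl}L(q)$ for all $q$.

Given closed sets $Z=(Z_q)$, form a linear program $P[Z]$ from $P$ as follows. Keep the facts. In every other clause, keep one body atom, and eliminate each remaining atom $q_i(\bar y_i)$ by substituting for $\bar y_i$ the pattern of a cell of $Z_{q_i}$, with fresh variables. Do this in all possible ways.

**Algorithm 2.**

1. Eliminate inputs from $P$, and set every $Z_q$ to $\emptyset$.
2. If $Z$ is inductive for $P$, output it.
3. Otherwise replace $Z$ by the output of Algorithm 1 on $P[Z]$, and return to Step 2.

We can now prove the main result.

**Theorem 9.** *Given a test-free program over a finite alphabet, a predicate $q$ and a number $h\ge0$, one can compute the least finite union of $h$-anchored pattern languages containing $L(q)$. In particular, the strongest disjunctive Herbrand invariant of a flow graph with assignments, inputs and nondeterministic branching is computable.*

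*Proof.* By Lemma 4 it suffices to show that Algorithm 2 computes the closures. We claim that after $k$ rounds $Z_q=\operatorname{cl}L_k(q)$.

The family $L_{k+1}$ is the least one that contains the facts and is closed under applications of clauses with one premise in $L_{k+1}$ and the others in $L_k$. So it is contained in the model of $P[\operatorname{cl}L_k]$. Conversely, $\operatorname{cl}L_{k+1}$ is inductive for that program by Lemma 3(2). This proves the claim by induction.

Consequently, an inductive $Z$ equals the family of closures. By Proposition 8, such a $Z$ is reached. □

### 3.3 Disequality Tests

Checking a proposed invariant of a flow graph remains decidable when tests $x\ne y$ are allowed [14]. Computing the strongest invariant does not. The source of undecidability is the one used in [10] for polynomial programs.

**Theorem 10.** *For linear programs whose bodies may also contain tests $x\ne y$, it is undecidable whether $\operatorname{cl}L(q)=T^2$ for a given binary predicate $q$.*

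*Proof.* Consider nondeterministic machines whose counters start at zero and can be incremented, decremented when positive, or reset to zero. It is undecidable whether the reachable counter values are bounded [6].

Use one predicate per control state. Represent each counter by a pair $(x,y)$, initially $(a,a)$, with value $c$ when $x=g^c(y)$. An increment is $x:=g(x)$. A decrement tests $x\neq y$ and performs $y:=g(y)$. A reset is $x:=y$.

Let a new predicate $q$ collect these pairs from all counters and states, and add $q(g(x),g(y))\leftarrow q(x,y)$. Write $C_c$ for the cell $x=g^c(y)$.

If the counters are bounded, then $L(q)$ lies in finitely many $C_c$, which do not cover $T^2$. Otherwise $L(q)$ contains an infinite subset of $C_c$ for infinitely many $c$, and its closure contains all these cells. Some component then contains two of them. By Lemma 2(3), that component is $T^2$. □

## 4 Bounding the Number of Components

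In this section we prove Proposition 6. The induction on rank and the graph of products that preserve rank are adapted from [10]. What we add is a choice of representations for which one finite decomposition works in all dimensions at once.

For a matrix $M$ over $\Lambda$, define

$$\operatorname{rk}M=\sup_\rho\frac{\operatorname{rank}\rho(M)}{\dim\rho}.$$

In dimension $m$, the largest rank is the rank at generic matrices, since integer points are Zariski dense. Gaussian elimination over the division ring of Proposition 1(2) shows that this rank is a multiple of $m$. Hence $\operatorname{rk}M$ is an integer and the supremum is attained.

A nonzero element of $\Lambda$ has $\operatorname{rk}=1$, because it acts nontrivially by left multiplication on polynomials truncated at a large degree.

**Lemma 11.** There are representations $\rho_j$, of dimensions $m_j$, with the following property. For every finite set $\mathcal M$ of matrices over $\Lambda$ there are an odd prime $p$ and a representation $\eta$ such that, for all large $j$,

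1. for $M\in\mathcal M$, the rank of $\rho_j(M)$ is $m_j\operatorname{rk}M$ both over $\mathbb Q$ and modulo $p$;
2. for all $M,M'$, we have $\rho_j(M)\equiv\rho_j(M')\pmod p$ if and only if $\eta(M)\equiv\eta(M')\pmod p$.

*Proof.* List all representations as $\eta_1,\eta_2,\ldots$, each infinitely often, and let $p_i$ be the $i$-th odd prime. Put $m_j=\prod_{i\le j}\dim\eta_i$. By the Chinese remainder theorem, choose $\rho_j$ of dimension $m_j$ such that

$$\rho_j\equiv\eta_i\oplus\cdots\oplus\eta_i\pmod{p_i}\qquad(i\le j).$$

Given $\mathcal M$, direct sums give a common dimension in which each $\operatorname{rk}M$ is attained. Attaining it is a nonempty open condition, so one $\eta$ attains them all. These ranks persist modulo all but finitely many primes. Take $i$ with $\eta_i=\eta$ and $p=p_i$ large enough. For $j\ge i$, every $\rho_j(M)$ is congruent to a direct sum of copies of $\eta(M)$, up to a fixed permutation of coordinates. Both statements follow. □

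Fix this sequence, and consider subsets of $\Lambda^{N\times N}$. For such a set $S$, let $\operatorname{rk}S$ be the largest $\operatorname{rk}$ of a member ($0$ if $S$ is empty), and let $S^+$ be the semigroup it generates.

**Definition 5.** A nonempty set $F$ is *irreducible* if $\rho_j(F)$ is Zariski irreducible for all large $j$. A set $S$ is *tame* if it has finitely many irreducible subsets $F_1,\ldots,F_s$ such that $\rho_j(F_1\cup\cdots\cup F_s)$ is Zariski dense in $\rho_j(S)$ for all large $j$.

The sets $F_i$ do not depend on $j$. Products of irreducible sets are irreducible. Finite sets are tame, and so are finite unions and products of tame sets.

**Lemma 12.** If $S$ is tame, then $S^+$ is tame.

*Proof.* We use induction on $r=\operatorname{rk}S$. If $r=0$, then $S\subseteq\{0\}$. Let $r>0$. The Zariski closure of a semigroup is a semigroup, so we may assume $S=F_1\cup\cdots\cup F_s$ with each $F_i$ irreducible.

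Form a graph with two vertices $(i,0)$ and $(i,1)$ for each $F_i$ with $\operatorname{rk}F_i=r$. Put an edge from $(i,\epsilon)$ to $(i',1-\epsilon)$ when $\operatorname{rk}(F_iF_{i'})=r$. The two copies ensure that every edge has distinct ends.

Write $F_\alpha$ for the set at vertex $\alpha$, and $F_\pi$ for the product of the sets along a walk $\pi$, including both ends. A single vertex counts as a walk. Let $W_{\alpha\beta}$ be the union of the $F_\pi$ over all walks from $\alpha$ to $\beta$.

**Claim.** Every $W_{\alpha\alpha}$ is tame.

We first finish the induction using the claim. Cut a walk after the last occurrence of its first vertex, and repeat on the remainder. This expresses $W_{\alpha\beta}$ as a finite union of products of sets $W_{\gamma\gamma}$. So each $W_{\alpha\beta}$ is tame, as is their union $W$.

Let $S'$ be the union of the sets $F_i$ with $\operatorname{rk}F_i<r$ and the sets $W_{\alpha\beta}F_i$ with $\operatorname{rk}(F_\beta F_i)<r$. Then $S'$ is tame and $\operatorname{rk}S'<r$. Read any product of the $F_i$ from the left, cutting after each factor that cannot start or continue a walk. This gives

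$$S^+=W\cup(S')^+\cup(S')^+W,$$

which is tame by induction. It remains to prove the claim.

*Proof of the claim.* If $\alpha$ lies on no cycle, then $W_{\alpha\alpha}=F_\alpha$. Assume that it lies on a cycle.

*Step 1: representatives.* We choose $a_\beta\in F_\beta$ for all vertices so that $\operatorname{rk}(a_\beta a_\gamma)=r$ on every edge. To do so, take one large $j$. Each edge imposes a nonempty open condition on the irreducible Cartesian product of the sets $\rho_j(F_\beta)$, namely that the corresponding product have rank at least $rm_j$. These conditions can be met together.

Write $a_\pi$ for the product of the representatives along $\pi$. Apply Lemma 11 to the products $a_\beta a_\gamma$ on edges, obtaining $p$ and $\eta$.

From now on $j$ is any sufficiently large index and $R=rm_j$. Ranks, images and closures refer to the images under $\rho_j$. All members of $S$ have rank at most $R$. By Frobenius' inequality,

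$$\operatorname{rank}(ABC)\ge\operatorname{rank}(AB)+\operatorname{rank}(BC)-\operatorname{rank}B,$$

every $a_\pi$ along a walk with at least one edge has rank $R$, both over $\mathbb Q$ and modulo $p$.

*Step 2: a finite group.* Fix a closed walk $\alpha\sigma\alpha$, and put $c=a_\sigma$ and $u=a_\alpha c$. Both $u$ and $u^2$ have rank $R$, so the image and kernel of $u$ are complementary. The complex matrices with this image and kernel form a group $G\cong GL(\operatorname{im}u)$.

For $w\in W_{\alpha\alpha}$ put $\hat w=uwc$, and extend this notation to sets. Since $\ker c=\ker u$, we have $\hat w\in G$ exactly when $\hat w$ has rank $R$. For closed walks $\pi,\pi'$ at $\alpha$, put $\pi*\pi'=\pi\sigma\alpha\sigma\pi'$. Then

$$\hat F_\pi\hat F_{\pi'}\subseteq\hat F_{\pi*\pi'},\qquad \hat a_\pi\hat a_{\pi'}=\hat a_{\pi*\pi'}.$$

Modulo $p$, too, the matrices $\hat a_\pi$ have a common image and a common complementary kernel. Their residues form a finite subsemigroup of a group, hence a finite group $\Gamma$. Call the residue of $\hat a_\pi$ the *label* of $\pi$. By Lemma 11(2), we may identify labels with residues under $\eta$, so they do not depend on $j$.

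Let $E$ be the union of the sets $\hat F_\pi$ whose label is the identity. It is a semigroup. For each $\lambda\in\Gamma$, choose a matrix $d_\lambda=\hat a_\pi$ with label $\lambda$. Neither $E$ nor $d_\lambda$ depends on $j$.

*Step 3: $E$ is irreducible.* Let $G_1$ be the closure of $E\cap G$ in $G$. A nonempty closed subsemigroup of an algebraic group is a subgroup. Let $G_1^\circ$ be its identity component.

Suppose $\pi$ has the identity label, and let $x=\rho_j(\hat a_\pi)$. Modulo $p$, the matrix $x$ is an idempotent of rank $R$. Its image is therefore the reduction of the lattice of all integer vectors in $\operatorname{im}u$. In a basis of that lattice, $x$ acts as $1+pB$ with $B$ an integer matrix.

We use Skolem's argument. Since $p$ is odd, the entries of

$$(1+pB)^k=\sum_{i\ge0}\binom ki p^iB^i$$

are power series in $k$ whose coefficients tend to zero $p$-adically. By Strassmann's theorem, such a series is zero or has finitely many zeros in $\mathbb Z_p$ [4]. So a rational polynomial that vanishes at $x^k$ for infinitely many $k$ vanishes at $x$. The same holds for complex polynomials, by expanding their coefficients in a basis over $\mathbb Q$. Infinitely many exponents $k$ satisfy $x^k\in G_1^\circ$, since this subgroup has finite index. Hence $x\in G_1^\circ$.

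The set $\hat F_\pi\cap G$ is open in the irreducible set $\hat F_\pi$ and contains $x$. It is therefore dense in $\hat F_\pi$, irreducible, and contained in $G_1^\circ$. It follows that $G_1=G_1^\circ$, and that $E$ has the same closure as $G_1$ in the space of all matrices. So $E$ is irreducible.

*Step 4: a finite cover.* Let $G_2$ be the closure in $G$ of $\hat W_{\alpha\alpha}\cap G$. It is also a group. If $x\in\hat F_\pi\cap G$ and $\pi$ has label $\lambda$, then $d_{\lambda^{-1}}x$ and $d_{\lambda^{-1}}d_\lambda$ lie in $G_1$. Thus $x\in d_\lambda G_1$, and

$$G_2=\bigcup_{\lambda\in\Gamma}d_\lambda G_1.$$

Consider a closed walk $\alpha\pi\alpha$ and a product $w=xyx'$, with $x,x'\in F_\alpha$ and $y\in F_\pi$. The condition $\hat x,\hat x',\hat w\in G$ is open and holds for the representatives. So it holds for a dense set of triples. For such a triple, put

$$z=\hat x^{-1}\,\hat w\,(\hat x')^{-1}\in G_2,$$

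with inverses taken in $G$. The equality $\hat w=\hat xz\hat x'$ reads

$$ux\,(y-czu)\,x'c=0.$$

Each of $ux$, $x$, $x'c$ and $x'$ has rank $R$. Hence $u$ is injective on $\operatorname{im}x$, and $\operatorname{im}(x'c)=\operatorname{im}x'$. We may therefore cancel the outer $u$ and $c$, obtaining $w=xczux'$.

Thus $W_{\alpha\alpha}$ lies in the closure of

$$F_\alpha\ \cup\ \bigcup_{\lambda\in\Gamma}F_\alpha\,c\,d_\lambda\,E\,u\,F_\alpha .$$

Each set in this finite union is irreducible and independent of $j$. Each consists of products along closed walks at $\alpha$, so it is a subset of $W_{\alpha\alpha}$. This proves the claim and the lemma. □

*Proof of Proposition 6.* Statement 1 follows from Lemma 11(1), applied to the finitely many nonzero differences $[t]-[t']$.

For statement 2, use columns over $\Lambda$ with one start coordinate and a block of $2n+1$ coordinates for each predicate of arity $n$. Encode $q(v)$ by placing

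$$(1,[v_1],\ldots,[v_n],|v_1|,\ldots,|v_n|)$$

in the block of $q$ and zeros elsewhere. By (1), each clause acts by a matrix over $\Lambda$ from the block of its body to the block of its head. A fact uses the start coordinate as its body. Let $S$ be the finite set of these matrices. Applying $S^+$ to the start column gives exactly the encodings of the derivable atoms, and possibly zero.

By Lemma 12, there is a $K$ such that the closure of $\rho_j(S^+)$ has at most $K$ irreducible components for all large $j$. The set $\{1\}\times\Theta_{\rho_j}(L(q))$, possibly together with the origin, is a linear image of $\rho_j(S^+)$. The first coordinate isolates the origin. So $V_{\rho_j}(q)$ has at most $K$ irreducible components. □

## 5 Bounding the Order of Derivations

We now prove Proposition 8. If an equation depends on few branches of a derivation, we keep those branches. If it depends on many, random changes in a part of small order will falsify it.

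A *skeleton* of a rooted tree is a set of nodes closed under taking ancestors. An *antichain* is a set of nodes none of which is an ancestor of another. The *width* of a set of nodes is the largest size of an antichain in it.

**Lemma 13.**

1. Passing to a connected subtree does not increase the order. The union of skeletons of orders $k$ and $k'$ has order at most $k+k'$. Attaching trees of order at most $k'$ to a tree of order $k$ gives order at most $k+k'$.
2. A tree of width $l$ has order at most $l$. If its nodes have at most $b$ children, where $b\geq2$, it has a skeleton of order at most $2$ and width at least $\log_b l$.
3. From $e$ antichains, each of size at least $es$, one can select $s$ nodes each so that the $es$ selected nodes are distinct and form an antichain.

*Proof.* (1) Each statement follows by induction on the order, deleting the path of Definition 4, or the part of it that lies in the subtree.

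(2) The tree is a union of $l$ paths from the root, so (1) gives the first assertion. For the second, start at the root and always move to a child with the most leaves below it. This path meets at least $\log_b l$ branching nodes. Add one other child of each.

(3) Represent each node by the interval of leaves below it. Take the antichain whose $s$-th interval from the left ends first, and select its first $s$ intervals. Discard the first $s$ intervals of every other antichain. All their remaining intervals lie to the right of the selected ones. Continue with these $e-1$ antichains. □

*Proof of Proposition 8.* Embed $\Lambda$ in a division ring $D$, which has characteristic zero. For a derivation $\tau$ of an atom $q(v)$, let $[\tau]$ be the column $([v_1],\ldots,[v_n])$. Write $\tau_\nu$ for the subderivation at a node $\nu$.

By (1), for every antichain $B$ we have

$$[\tau]=c+\sum_{\nu\in B}A_\nu[\tau_\nu], \tag{2}$$

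where the matrix $A_\nu$ depends only on the path leading to $\nu$. Since the program is test-free, the $\tau_\nu$ can be replaced independently by any derivations for the same predicates, and (2) remains valid with the same $c$ and $A_\nu$.

For each predicate with a nonempty relation, fix a nonempty finite set of derivations, called *fillers*. Choose them so that the differences of their columns span the same right $D$-space as the differences for all derivations of that predicate. Let $k_0$ bound their orders.

For a row vector $\varphi\in D^n$, call a node $\nu$ *$\varphi$-live* if $\varphi A_\nu[\tau']$ is not constant as $\tau'$ ranges over the derivations for the predicate at $\nu$. In that case it differs on two fillers. The $\varphi$-live nodes form a skeleton. A node that is live for a left linear combination of rows is live for one of them.

Fix a component $C$ of $\operatorname{cl}L(q)$. There are finitely many components, so it suffices to find $k$ with $C\subseteq\operatorname{cl}L_k(q)$. Enumerate the equations not valid on $C$. By Lemma 3(1), choose a derivation $\tau_j$ for $q$ whose result violates the first $j$ of them.

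Fix a nonprincipal ultrafilter on the indices $j$. In this proof, "almost all" refers to that ultrafilter, and "bounded" means at most some constant for almost all $j$. An unbounded sequence then exceeds each constant for almost all $j$.

For a sequence of skeletons $U_j\subseteq\tau_j$ of bounded order, put

$$\Psi=\{\varphi\in D^n:\text{the set of $\varphi$-live nodes in $U_j$ has bounded width}\}.$$

This is a left subspace. Choose the sequence so that its dimension is least.

For $\varphi\in\Psi$, the set of *all* $\varphi$-live nodes of $\tau_j$ has bounded width. Otherwise Lemma 13(2) would give skeletons of $\varphi$-live nodes with order at most $2$ and unbounded width. Adding them to the $U_j$ would keep the order bounded and make $\Psi$ strictly smaller.

Let $R_j$ be the set of nodes that are live for some member of a fixed basis of $\Psi$. These skeletons have bounded width, hence bounded order. Add $R_j$ to $U_j$. By minimality, $\Psi$ does not change. Let $k_1$ bound the orders of the new $U_j$, and put $k=k_1+k_0$.

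Suppose $C\not\subseteq\operatorname{cl}L_k(q)$. From each component of $\operatorname{cl}L_k(q)$ take an equation not valid on $C$. By (1) and the injectivity of $t\mapsto[t]$, these equations can be written as

$$\varphi_i[\tau]=c_i\qquad(1\le i\le e).$$

Every derivation for $q$ of order at most $k$ satisfies one of them. We construct one that satisfies none.

Put $s=e^2+1$. Choose $j$ such that

- $U_j$ has order at most $k_1$;
- $\tau_j$ violates all $e$ equations;
- for each $\varphi_i\notin\Psi$, the set $U_j\setminus R_j$ contains an antichain of $es$ nodes that are $\varphi_i$-live.

Each condition holds for almost all $j$. For the last one, we use that $R_j$ has bounded width. By Lemma 13(3), select $s$ nodes from each of these antichains, all distinct and forming one antichain.

At a node $\nu$ selected for $\varphi_i$, take two fillers on which $\varphi_iA_\nu$ differs. Replace $\tau_\nu$ by one of them, using an independent fair coin. Also replace by a fixed filler every maximal subderivation outside $U_j$ that is not below a selected node. By Lemma 13(1), the resulting derivation has order at most $k$.

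No replaced node lies in $R_j$. So for $\varphi_i\in\Psi$, formula (2) shows that the value of $\varphi_i$ is unchanged, and the $i$-th equation stays false.

For $\varphi_i\notin\Psi$, condition on the coins at the nodes selected for other equations. By (2), the value of $\varphi_i$ is a constant plus a random subset sum of $s$ nonzero elements of $D$. By Proposition 1(4), the $i$-th equation holds with probability at most $s^{-1/2}$.

Since $es^{-1/2}<1$, some outcome violates all the equations. This is a contradiction. □

## 6 Discussions

For test-free programs, generalization by anchored patterns needs no prior bound on the number of patterns. The least union can be computed from the program. In particular, for flow graphs without tests it is decidable whether any nontrivial disjunction of Herbrand equalities holds at a location. Theorem 10 shows that disequality tests make this question undecidable, although each single candidate can still be checked.

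Our proof gives no bound on the running time. The number $K$ of Proposition 6 and the order $k$ of Proposition 8 are shown to exist, but are not estimated. An explicit bound on $K$ would be useful: for linear programs, the argument of Lemma 7 suggests replacing the search through representations by finite samples and minimal unions of a bounded number of patterns, in the manner of [1, 2]. We have also not treated recursive procedures that receive trees as parameters, since in a test-free program values pass only from the body of a clause to its head.
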